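\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\defeq}{:=}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\sure}{SURE}
\DeclareMathOperator{\edf}{edf}
\newcommand{\shat}{\widehat{s}}
\newcommand{\tuned}{\widehat{\theta}_{\shat}}
\newcommand{\ropt}{r_\star}
\newcommand{\ltwo}[1]{\|#1\|_2}
\newcommand{\lfro}[1]{\|#1\|_{\textup{Fr}}}
\newcommand{\opnorm}[1]{\|#1\|_{\textup{op}}}

\begin{document}

\title{A short proof of the excess degrees of freedom bound\\
  for SURE-tuned linear smoothers}
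\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
  We give a short, self-contained proof of Cauchois, Ali, and Duchi's bound
  on the excess degrees of freedom of a linear smoother chosen from a finite
  family by Stein's unbiased risk estimate (SURE). The proof uses only the
  mean and covariance of the noise given the chosen smoother, together with
  the Jensen and Cauchy--Schwarz inequalities. It needs no concentration
  inequalities or peeling, and it gives a two-sided bound with explicit
  constants. A small variation replaces operator norms by spectral radii,
  which covers nearest-neighbor regression on every design.
\end{abstract}

\section{Introduction and setting}

In their comment on a paper of \citet{TibshiraniRo19}, Cauchois, Ali, and
Duchi~\cite{CauchoisAlDu21} ask how far SURE can understate the error of an
estimator that was itself chosen by minimizing SURE. The data are
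\begin{equation*}
  Y = \theta_0 + Z, \qquad Z \sim \normal(0, \sigma^2 I_n),
\end{equation*}
with $\theta_0 \in \R^n$ unknown. The candidate estimators are
$\widehat{\theta}_s = H_s Y$, where $s$ ranges over a finite set $S$ and the
matrices $H_s \in \R^{n \times n}$ are fixed and need not be symmetric. Write
$\Risk(\widehat{\theta}) \defeq \E[\ltwo{\widehat{\theta} - \theta_0}^2]$ and
$R(s) \defeq \Risk(\widehat{\theta}_s)$, and let $s_0$ minimize $R$. The
SURE-tuned estimator is $\tuned = H_{\shat} Y$, where $\shat = \shat(Y)$ is a
measurable minimizer of
\begin{equation*}
  \sure(s) \defeq \ltwo{Y - H_s Y}^2 + 2 \sigma^2 \tr(H_s).
\end{equation*}
Its \emph{excess degrees of freedom} is
\begin{equation}
  \label{eqn:edf}
  \edf(\tuned) \defeq
  \E\left[\frac{1}{\sigma^2} Z^T H_{\shat} Y - \tr(H_{\shat})\right]
  = \E\left[\frac{1}{\sigma^2} Z^T (H_{\shat} Y - \theta_0)
    - \tr(H_{\shat})\right],
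\end{equation}
the two forms agreeing because $\E[Z] = 0$. These expectations are finite
because $S$ is.

Expanding the square gives
\begin{equation*}
  \sure(s) = \ltwo{Z}^2 + \ltwo{H_s Y - \theta_0}^2
  - 2\left(Z^T (H_s Y - \theta_0) - \sigma^2 \tr(H_s)\right).
\end{equation*}
For fixed $s$ this has mean $n \sigma^2 + R(s)$, while at $s = \shat$ it has
mean $n \sigma^2 + \Risk(\tuned) - 2 \sigma^2 \edf(\tuned)$. Thus
$2 \sigma^2 \edf(\tuned)$ is the downward bias, or \emph{excess optimism},
that tuning introduces. Since $\sure(\shat) \le \sure(s_0)$, comparing the two
means recovers the inequality of \citet[Thm.~1]{TibshiraniRo19},
\begin{equation}
  \label{eqn:risk-by-edf}
  \Risk(\tuned) \le R(s_0) + 2 \sigma^2 \edf(\tuned).
\end{equation}

\paragraph{The bound and earlier arguments}
Suppose that $R(s_0) \le \sigma^2 \ropt$ and $\max_s \opnorm{H_s} \le h$,
where $h \ge 1$. \citet[Thm.~1]{CauchoisAlDu21} show that
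\begin{equation}
  \label{eqn:original}
  \edf(\tuned) \lesssim \sqrt{\ropt \log |S|}
  + h \log |S| \cdot \left(1 + \log_+ \frac{h^2 \log |S|}{\ropt}\right).
\end{equation}
They split $S$ into dyadic shells according to risk, bound the probability of
selecting from each shell by concentration of Gaussian linear and quadratic
forms, bound moments of maxima within shells, and sum the results.

Concentration of such forms also underlies the oracle inequalities of
\citet[Thm.~2]{ArlotBa09} and \citet[Prop.~3.1]{Bellec18} for the same
selection rule. Those results bound the loss of $\tuned$, and
inequality~\eqref{eqn:risk-by-edf} points the wrong way to turn them into
upper bounds on $\edf(\tuned)$. Bellec's analysis is the closest to ours: it
absorbs the fluctuations of SURE into realized squared distances between
estimators. It does so through the moment generating function of a Gaussian
quadratic form, which requires estimating the norms of that form and choosing
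an admissible exponent.

\paragraph{An argument by conditioning}
We condition on $\shat$ instead. The matrix $H_{\shat}$ is then fixed, so the
risk and the excess degrees of freedom are explicit functions of the
conditional mean and covariance of $Z$. A choice among $|S|$ options cannot
move these two moments far, and Cauchy--Schwarz then bounds the excess degrees
of freedom in terms of the square root of the risk.
Inequality~\eqref{eqn:risk-by-edf} finishes the proof.

Controlling selection bias by the information that the selection carries about
the noise is an idea we take from \citet{RussoZo20}. Our one lemma is also a
known kind of estimate. It follows from Talagrand's transportation
inequality~\cite{Talagrand96} and Gelbrich's lower bound on the Wasserstein
distance~\cite{Gelbrich90}, and its bound on the mean is the Gaussian form of
Chang's inequality, which \citet{ImpagliazzoMoRu14} prove on the cube using
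entropy. We invoke none of these results, since the classical maximum entropy
calculation proves the lemma in a few lines. What we add is the reduction
of the bound~\eqref{eqn:original} to this calculation.

\paragraph{Notation}
The symbols $\opnorm{A}$ and $\lfro{A}$ denote the operator and Frobenius
norms, and $A^*$ is the conjugate transpose. We use the inequalities
$|\tr(AB)| \le \lfro{A} \lfro{B}$ and $\lfro{AB} \le \opnorm{A} \lfro{B}$
without comment. The relation $\lesssim$ hides a universal constant factor,
and $\log_+$ is the positive part of the natural logarithm.

\section{Bounding the excess degrees of freedom}

We prove the bound in the following explicit form.

\begin{theorem}
  \label{theorem:main}
  If $R(s_0) \le \sigma^2 \ropt$ and $\opnorm{H_s} \le h$ for every
  $s \in S$, then
  \begin{equation}
    \label{eqn:main}
    |\edf(\tuned)| \le 4 \sqrt{2 \ropt \log |S|} + (16 + 4 h) \log |S|.
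  \end{equation}
\end{theorem}

For $h \ge 1$ the right side is at most
$6 \sqrt{\ropt \log |S|} + 20 h \log |S|$, so the theorem contains the
bound~\eqref{eqn:original} for all values of the parameters. The missing
$\log_+$ term is only a cosmetic gain, as one can also remove it
from~\eqref{eqn:original} by enlarging $\ropt$ to
$\max\{\ropt, h^2 \log |S|\}$. Sections~\ref{sec:proof-main}
and~\ref{sec:proof-moments} contain the whole proof and do not depend on the
consequences we discuss first.

\subsection{Oracle inequalities and subset regression}

Substituting the bound~\eqref{eqn:main} into
inequality~\eqref{eqn:risk-by-edf} and using
$8 \sqrt{2ab} \le \eta a + 32 b / \eta$ gives
\begin{equation}
  \label{eqn:oracle}
  \Risk(\tuned) \le (1 + \eta) \min_{s \in S} R(s)
  + \left(32 + 8 h + \frac{32}{\eta}\right) \sigma^2 \log |S|
  \qquad \text{for every } \eta > 0.
\end{equation}
In subset regression, the case that \citet[Sec.~4]{TibshiraniRo19} treat, the
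$H_s$ are orthogonal projections and we may take $h = 1$. If $\theta_0$ lies
in the range of a candidate projection of rank $p$, then that candidate has
risk $\sigma^2 p$, and so
\begin{equation*}
  |\edf(\tuned)| \le 6 \sqrt{p \log |S|} + 20 \log |S|.
\end{equation*}

\subsection{Smoothers with large operator norm}

Kernel ridge regression also has $h = 1$, but local averages can have large
operator norm. For example, take the design consisting of the origin and the
standard basis vectors of $\R^{n-1}$, and average each response with that of
its nearest other design point. The column of the smoothing matrix belonging
to the origin has all entries $1/2$, so the operator norm is at least
$\sqrt{n}/2$. Changing one step in the proof of Theorem~\ref{theorem:main}
shows that this does no harm.

\begin{proposition}
  \label{proposition:spectral}
  Let $R(s_0) \le \sigma^2 \ropt$, and suppose only that every complex
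  eigenvalue of every $H_s$ has modulus at most $h$. Then the
  bounds~\eqref{eqn:main} and~\eqref{eqn:oracle} still hold.
\end{proposition}

\noindent
The proof is in Section~\ref{sec:proof-spectral}.

A matrix with nonnegative entries and unit row sums does not increase the
$\ell_\infty$ norm, so its eigenvalues lie in the unit disk. The proposition
therefore applies with $h = 1$ to any finite family of local averages,
including Nadaraya--Watson estimators with nonnegative kernels. In particular,
if SURE chooses the number of neighbors $\widehat{k} \in \{1, \ldots, n\}$ in
nearest-neighbor regression, then for every design and every $\eta > 0$,
\begin{equation*}
  \Risk(\widehat{\theta}_{\widehat{k}})
  \le (1 + \eta) \min_{1 \le k \le n} \Risk(\widehat{\theta}_k)
  + \left(40 + \frac{32}{\eta}\right) \sigma^2 \log n.
\end{equation*}
The corresponding result in~\cite[Sec.~2.2]{CauchoisAlDu21} compares with
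$k \le n / \log n$ and assumes that each point is among the $k$ nearest
neighbors of only $O(k)$ others.

\subsection{Proof of Theorem~\ref{theorem:main}}
\label{sec:proof-main}

Dividing $Y$, $\theta_0$, and $Z$ by $\sigma$, we may assume that
$\sigma = 1$. Define
\begin{equation*}
  m \defeq \E[Z \mid \shat\,], \qquad
  \Sigma \defeq \cov(Z \mid \shat\,), \qquad
  D \defeq \Sigma^{1/2} - I.
\end{equation*}
Both $m$ and $D$ would vanish if $\shat$ were independent of $Z$. The next
lemma, proved in Section~\ref{sec:proof-moments}, bounds them whatever the
dependence.

\begin{lemma}
  \label{lemma:moments}
  For $Z \sim \normal(0, I_n)$ and any random index $\shat \in S$,
  \begin{equation*}
    \delta^2 \defeq \E\left[\ltwo{m}^2 + \lfro{D}^2\right] \le 2 \log |S|.
  \end{equation*}
\end{lemma}

Put $H = H_{\shat}$ and $v = H(\theta_0 + m) - \theta_0$, so that
$HY - \theta_0 = v + H(Z - m)$. Given $\shat$, the quantities $H$, $v$, and
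$m$ are constant, and $Z - m$ has mean zero and covariance $\Sigma$.
Conditioning on $\shat$ in the definition of the risk and in
equation~\eqref{eqn:edf} therefore gives
\begin{equation}
  \label{eqn:two-formulas}
  \Risk(\tuned) = \E\left[\ltwo{v}^2 + \lfro{H \Sigma^{1/2}}^2\right],
  \qquad
  \edf(\tuned) = \E\left[m^T v + \tr(H(\Sigma - I))\right].
\end{equation}
Because $\Sigma - I = 2 \Sigma^{1/2} D - D^2$, we have
\begin{equation}
  \label{eqn:trace}
  |\tr(H(\Sigma - I))|
  \le 2 \lfro{H \Sigma^{1/2}} \lfro{D} + h \lfro{D}^2.
\end{equation}
Combining the last two displays and applying Cauchy--Schwarz,
\begin{equation*}
  |\edf(\tuned)|
  \le 2\, \E\left[\ltwo{v} \ltwo{m} + \lfro{H \Sigma^{1/2}} \lfro{D}\right]
  + h \delta^2
  \le 2 \delta \sqrt{\Risk(\tuned)} + h \delta^2.
\end{equation*}

So far $\shat$ could have been any selection rule. For the SURE rule,
inequality~\eqref{eqn:risk-by-edf} gives $\Risk(\tuned) \le \ropt + 2x$, where
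$x \defeq |\edf(\tuned)| < \infty$. As
$2 \delta \sqrt{2x} \le x/2 + 4 \delta^2$, it follows that
\begin{equation*}
  x \le 2 \delta \sqrt{\ropt} + 2 \delta \sqrt{2x} + h \delta^2
  \le 2 \delta \sqrt{\ropt} + \frac{x}{2} + (4 + h) \delta^2.
\end{equation*}
Hence $x \le 4 \delta \sqrt{\ropt} + (8 + 2h) \delta^2$, and
Lemma~\ref{lemma:moments} gives the bound~\eqref{eqn:main}. \qed

\subsection{Proof of Lemma~\ref{lemma:moments}}
\label{sec:proof-moments}

Removing from $S$ any value that $\shat$ takes with probability zero only
strengthens the claim, so assume there are none. The law of $Z$ given
$\shat = s$ then has a density and finite second moments, so its covariance is
invertible. Let $\phi_s$ be the Gaussian density with the same mean and
covariance as this law, and let $\phi$ be the standard Gaussian density. Each
ratio $\phi_s(Z) / \phi(Z)$ has mean one, so by Jensen's inequality,
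\begin{equation*}
  \E\left[\log \frac{\phi_{\shat}(Z)}{\phi(Z)}\right]
  \le \log \E\bigg[\sum_{s \in S} \frac{\phi_s(Z)}{\phi(Z)}\bigg]
  = \log |S|.
\end{equation*}
Twice the logarithm on the left equals
$\ltwo{Z}^2 - (Z - m)^T \Sigma^{-1} (Z - m) - \log \det \Sigma$. Taking its
conditional mean given $\shat$, we obtain
\begin{equation}
  \label{eqn:entropy}
  \E\left[\ltwo{m}^2 + \tr(\Sigma) - n - \log \det \Sigma\right]
  \le 2 \log |S|.
\end{equation}
Finally, if $b_1, \ldots, b_n > 0$ are the eigenvalues of $\Sigma^{1/2}$, then
$\log b_i \le b_i - 1$ gives
\begin{equation*}
  \tr(\Sigma) - n - \log \det \Sigma
  = \sum_{i = 1}^n (b_i^2 - 1 - 2 \log b_i)
  \ge \sum_{i = 1}^n (b_i - 1)^2 = \lfro{D}^2,
\end{equation*}
which proves the lemma. \qed

\subsection{Proof of Proposition~\ref{proposition:spectral}}
\label{sec:proof-spectral}

Keep the notation $H$, $m$, and $\Sigma$ of Section~\ref{sec:proof-main}. That
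argument uses $D$ and $h$ only through the bound $\delta^2 \le 2 \log |S|$ and
inequality~\eqref{eqn:trace}. We verify both for a different matrix $D$, built
from a triangular square root of the covariance.

For each value of $\shat$, Schur's theorem provides a unitary matrix $U$ for
which $T = U^* H U$ is lower triangular. The diagonal entries of $T$ are the
eigenvalues of $H$, so $|T_{ii}| \le h$. Let $U^* \Sigma U = C C^*$ be the
Cholesky factorization, in which $C$ is lower triangular with positive
diagonal, and now set $D \defeq C - I$.

We have $\tr(\Sigma) = \lfro{C}^2 = n + 2 \tr(D) + \lfro{D}^2$ and
$\log \det \Sigma = 2 \sum_i \log C_{ii} \le 2 \tr(D)$. Thus
$\lfro{D}^2 \le \tr(\Sigma) - n - \log \det \Sigma$, and
inequality~\eqref{eqn:entropy} again gives $\delta^2 \le 2 \log |S|$.

For inequality~\eqref{eqn:trace}, note that $C C^* - I = C D^* + D$.
Triangularity and $C_{ii} - D_{ii} = 1$ give
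$(TD)_{ii} = T_{ii} D_{ii} = (TC)_{ii} D_{ii} - T_{ii} D_{ii}^2$, and so
\begin{equation*}
  \tr(H(\Sigma - I)) = \tr(T(C C^* - I))
  = \tr(T C D^*) + \sum_{i = 1}^n (TC)_{ii} D_{ii}
  - \sum_{i = 1}^n T_{ii} D_{ii}^2.
\end{equation*}
The first two terms each have modulus at most $\lfro{TC} \lfro{D}$, and the
third has modulus at most $h \lfro{D}^2$. Since
$\lfro{TC}^2 = \tr(H \Sigma H^T) = \lfro{H \Sigma^{1/2}}^2$, this is
inequality~\eqref{eqn:trace}. The bounds~\eqref{eqn:main}
and~\eqref{eqn:oracle} follow as before. \qed

\end{document}
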